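# Accelerated Training of ReLU Classifiers: On the Convergence Rate and the Implicit Bias of the Nesterov Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

On a network that is homogeneous of degree $L$, gradient flow decreases the classification loss at the rate $\Theta(1/(t\log^{2-2/L}t))$ and converges in direction to a KKT point of the max-margin problem. It has been open whether Nesterov's accelerated gradient method (NAG) improves this rate and whether it keeps this bias. We prove that it does both. Suppose that the normalized margin is eventually bounded away from zero and that the iterates stay away from the origin. Then, for every constant step size, (i) the loss is $\Theta(1/(t^2\log^{2-2/L}t))$, and (ii) $\theta_t/(2\log t)^{1/L}$ converges to a single KKT point. The hypothesis is necessary for (ii), and for small step sizes it holds whenever the initial loss is below the usual separation threshold. The results concern the discrete algorithm, without restarts, on ReLU networks of any depth and width. The proof carries the absorbing nearly-concave regime of Chen et al. (2024) from policy optimization to deep classification, and combines it with a chain rule for inertial sequences.

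## 1. Introduction

A classifier that fits its training data has no finite minimizer of the cross-entropy loss. Its weights diverge, and the optimizer determines their direction. Soudry et al. (2018) showed that gradient descent (GD) on a linear model selects the max-margin direction, and raised the same question for other optimizers. Lyu and Li (2020) and Ji and Telgarsky (2020) extended the theory of gradient flow to deep homogeneous networks.

Much less is known about momentum. B. Wang et al. (2022) treat linear models. Gronich and Vardi (2026a) treat smooth homogeneous models in continuous time, assuming that the direction converges. Both fix the momentum coefficient. Acceleration in the sense of Nesterov (1983) comes instead from a coefficient that tends to one. This leaves the following question: *On a deep homogeneous network, does NAG reduce the loss faster than GD, and which classifier does it select?*

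There are three difficulties.

(i) *No convexity and no minimizer.* The classical potential for NAG compares the iterate with a fixed optimum through convexity. Here neither is available.

(ii) *Inertia persists.* NAG remembers a constant fraction of its history, so it is not a small perturbation of gradient flow. The loss need not be monotone, and the monotone smoothed margin of Lyu and Li (2020) is lost.

(iii) *No descent lemma.* The gradient of a ReLU network jumps whenever a neuron switches, and momentum could accumulate the resulting errors.

**Our Contributions.** We start from an idea that Chen et al. (2024) developed for softmax policy gradient, whose optimum is also at infinity. They show that acceleration needs concavity only up to a constant factor, only along certain directions, and only in a regime that absorbs the momentum iterates. They replace the missing optimum by a finite surrogate.

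For (i), we observe that a homogeneous loss has such a property in the radial direction, with a rescaling of the current point as the surrogate. For (ii), we construct a potential in logarithmic time that uses this one direction and makes the regime absorbing. For (iii), we show that a curve of bounded acceleration accumulates little error at the kinks of a network. The results are as follows.

- **Acceleration.** NAG has loss $\Theta(1/(t^2\log^{2-2/L}t))$, a factor $t$ below the tight rate of gradient flow (Theorem 2). To our knowledge, this is the first proof that Nesterov momentum accelerates the training of general deep homogeneous classifiers.
- **Implicit bias.** The rescaled iterates converge to one KKT point of the max-margin problem (Theorem 1). Convergence of the direction is proved, not assumed.
- **Stability.** The separation hypothesis follows from conditions on a single iterate, although the network is nonsmooth and time is discrete (Theorem 3).

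## 2. Related Work

**Table 1.** Late-stage guarantees for unnormalized, non-adaptive methods. Each result assumes some form of separation.

| Method | Model | Loss | Direction | Reference |
|---|---|---|---|---|
| Gradient flow | ReLU | $\Theta(1/(t\log^{2-2/L}t))$ | converges, KKT | Lyu and Li (2020); Ji and Telgarsky (2020) |
| GD, constant step | smooth | $\Theta(1/(t\log^{2-2/L}t))$ | converges, KKT | Lyu and Li (2020); Cai et al. (2025) |
| (S)GD, constant step | ReLU | $O(t^{-c})$, some $c>0$ | limit points KKT | Schechtman and Schreuder (2025) |
| Fixed momentum | linear | $\Theta(1/t)$, generic data | max margin | B. Wang et al. (2022) |
| Fixed-momentum flow | smooth | — | KKT if convergent | Gronich and Vardi (2026a) |
| **NAG, constant step** | **ReLU** | $\Theta(1/(t^2\log^{2-2/L}t))$ | **converges, KKT** | Theorems 1 and 2 |

**Implicit Bias.** The closest nonsmooth discrete-time result is that of Schechtman and Schreuder (2025), which has no momentum. They assume that the normalized margin stays bounded away from zero, and point out the difficulty of deducing this from one iterate. Growing or adaptive step sizes can reduce the loss faster than the rates in Table 1 (Lyu and Li, 2020; Gronich and Vardi, 2026b). We keep the step size constant, so the gain is due to momentum alone.

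**Acceleration Without a Minimizer.** For linear classifiers, Ji et al. (2021) and G. Wang et al. (2022) obtain fast margin rates by combining momentum with steps normalized by the loss. Sakabe (2026) identifies the direction in which NAG diverges on convex functions whose gradients are bounded away from zero. These arguments use global convexity. Chen et al. (2024) prove a $\tilde O(1/t^2)$ rate for the nonconcave tabular softmax objective, using NAG with restarts. Their regime is built around a unique optimal policy, whereas our limit is not known in advance.

**Acceleration Without Convexity.** Accelerated linear rates are known for wide networks with the squared loss (J.-K. Wang et al., 2021; Liao and Kyrillidis, 2023). Hinder et al. (2020) accelerate smooth quasar-convex minimization with a line search. Our potential is a relative of the energies of Su et al. (2016).

## 3. Preliminaries

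**Homogeneous Networks.** A network and a data set define margins $q_1,\dots,q_n:\mathbb R^d\to\mathbb R$. In binary classification, $q_i(\theta)=y_if(x_i;\theta)$. With several classes there is one margin $f_y(x;\theta)-f_{y'}(x;\theta)$ for each example $(x,y)$ and each wrong label $y'$. We write $m(\theta)=\min_iq_i(\theta)$.

Fix an integer $L\ge1$. We require that, for each $i$, finitely many closed semialgebraic cones $\mathcal C_{ij}$ cover $\mathbb R^d$, and that on $\mathcal C_{ij}$ the margin $q_i$ equals a homogeneous polynomial $P_{ij}$ of degree $L$. This covers bias-free feedforward networks built from linear, convolutional and max-pooling layers, with ReLU, leaky ReLU or integer powers of ReLU as activations.

**Generalized Gradients.** Let
$$D_i(\theta)=\operatorname{conv}\{\nabla P_{ij}(\theta):\theta\in\mathcal C_{ij}\}.$$
If the cones are the closures of the activation regions, $D_i$ contains the output of backpropagation. One may also choose cones that are the closures of their interiors, and then $D_i$ is the Clarke subdifferential. Our results hold for either choice. The $D_i$ are conservative fields in the sense of Bolte and Pauwels (2021).

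**Losses.** The training loss is $F(\theta)=\Phi(q(\theta))$, where
$$\Phi(q)=\sum_ie^{-q_i}\qquad\text{or}\qquad\Phi(q)=\sum_{G}\log\Big(1+\sum_{i\in G}e^{-q_i}\Big),$$
and $G$ runs over a partition of $\{1,\dots,n\}$. The second form includes the logistic and multiclass cross-entropy losses. Put $\ell(z)=e^{-z}$ in the first case and $\ell(z)=\log(1+e^{-z})$ in the second, so that $F(\theta)<\ell(0)$ implies $m(\theta)>0$.

Let $\phi_i(\theta)=-\partial_i\Phi(q(\theta))>0$. A *gradient* of $F$ at $\theta$ is any vector $-\sum_i\phi_i(\theta)w_i$ with $w_i\in D_i(\theta)$.

**Margin Maximization.** The max-margin problem is
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad q_i(\theta)\ge1\ \text{ for all }i.\tag{1}$$
A feasible $\theta^*$ is a *KKT point* if $\theta^*=\sum_{i:\,q_i(\theta^*)=1}\mu_iw_i$ for some $\mu_i\ge0$ and $w_i\in D_i(\theta^*)$.

## 4. Methodology

### 4.1 Nesterov's Accelerated Gradient

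Fix a step size $\eta>0$ and a parameter $a>0$. Starting from $\omega_0=\theta_0$, NAG takes any gradient $g_t$ of $F$ at $\omega_t$ and sets
$$\theta_{t+1}=\omega_t-\eta g_t,\qquad \omega_{t+1}=\theta_{t+1}+\beta_{t+1}(\theta_{t+1}-\theta_t),\qquad\beta_t=\frac{t-1}{t+a}.\tag{2}$$
The standard method has $a=2$. For $t\ge1$ we define a shifted time, a velocity, a midpoint and an energy:
$$r_t=t+a,\qquad v_t=\theta_t-\theta_{t-1},\qquad\bar\theta_t=\frac{\theta_t+\theta_{t-1}}2,\qquad E_t=F(\bar\theta_t)+\frac{\|v_t\|^2}{2\eta}.$$

### 4.2 A Motivating Example

Take one weight and $F(\theta)=e^{-\theta}$. In the time $\tau=\sqrt\eta\,t$, the continuous model of (2) is
$$\ddot\theta+\frac{a+1}{\tau}\dot\theta=e^{-\theta}.$$
It has the exact solution $\theta=\log(\tau^2/2a)$, whose loss is $2a/\tau^2$. All three terms of the equation have order $\tau^{-2}$, so inertia cannot be neglected. As a function of $\log\tau$, however, the solution moves at the constant speed $2$. This suggests working in logarithmic time and expecting a margin close to $2\log t$.

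## 5. Convergence Analysis

All proofs are given in the appendices.

### 5.1 Asymptotic Convergence of NAG

**Assumption 1 (Late-Stage Separation).** $\displaystyle\liminf_{t\to\infty}\frac{m(\omega_t)}{1+\|\omega_t\|^L}>0$.

**Theorem 1 (Implicit Bias of NAG).** *Let $\eta>0$, $a>0$ and $\theta_0$ be arbitrary. Under Assumption 1, there are a KKT point $\theta^*$ of (1), with $m(\theta^*)=1$, and $\zeta>0$ such that*
$$\Big\|\frac{\theta_t}{(2\log t)^{1/L}}-\theta^*\Big\|=O\big((\log\log t)^{-\zeta}\big).$$

**Remark 1.** Assumption 1 is the hypothesis of Schechtman and Schreuder (2025), together with the requirement that the iterates stay away from the origin. The conclusion of Theorem 1 implies $\omega_t/(2\log t)^{1/L}\to\theta^*$, and hence Assumption 1. The assumption is therefore necessary and sufficient.

### 5.2 Convergence Rate of NAG

The only substitute for convexity that we use is the following consequence of Euler's identity. An inequality of this type also underlies the analysis of Lyu and Li (2020).

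**Lemma 1 (Radial Near-Convexity).** *Let $m=m(\theta)>0$, and let $g$ be a gradient of $F$ at $\theta$. With the surrogate $\theta^\sharp=(1+\frac1{Lm})\theta$,*
$$F(\theta)+(1+ne^{-m})\,\langle g,\theta^\sharp-\theta\rangle\le0=\inf F.$$

This plays the role of the $C$-near concavity of Chen et al. (2024), with $C=1+ne^{-m}$. We next describe a regime in which NAG can exploit it. Put $\kappa=1/(8L+8)$.

**Definition 1 (Entry Time).** Given constants $T_*,\varepsilon_*>0$, an iteration $t\ge1$ is an *entry time* if
$$r_t\ge T_*,\qquad\eta r_t^2\ge1,\qquad E_t\le\varepsilon_*,\qquad\|\bar\theta_t\|^2+\eta r_t^2E_t\le r_t^{\kappa}.\tag{3}$$

**Lemma 2 (Absorption).** *There are $T_*$ and $\varepsilon_*$, depending only on the margins, the loss and $a$, with the following property. If $t_0$ is an entry time, then $E_t\le2\varepsilon_*$ and $\|\bar\theta_t\|^2+\eta r_t^2E_t\le r_t^{2\kappa}$ for all $t\ge t_0$.*

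We fix these constants from now on.

**Lemma 3 (Entry).** *Under Assumption 1, an entry time exists.*

Inside the regime, the coarse bounds of Lemma 2 improve themselves to sharp ones.

**Theorem 2 (Convergence Rate of NAG).** *In the setting of Theorem 1, there are $c,C>0$ such that, for all large $t$,*
$$\frac{c}{t^2(\log t)^{2-2/L}}\le F(\theta_t)\le\frac{C}{t^2(\log t)^{2-2/L}}.$$

**Remark 2.** On smooth networks, both Theorem 2 and the lower bound of Lyu and Li (2020) for constant-step GD apply. The two losses then differ by a factor $\Theta(t)$. The constants in Theorems 1 and 2 depend on the run.

**Remark 3.** The rate holds for every $a>0$. For general convex functions and $a<2$, the known guarantee for the continuous model is only $O(t^{-2(a+1)/3})$ (Attouch et al., 2019).

### 5.3 Stability of Separation

**Theorem 3 (Conditions on One Iterate).** *Assumption 1, and hence the conclusions of Theorems 1 and 2, hold in each of the following cases.*

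*(a) For some $R\ge1$ and $t_0\ge1$, we have $1/R\le\eta r_{t_0}^2\le R$, $\|\bar\theta_{t_0}\|\le R$ and $E_{t_0}\le\ell(0)-1/R$, and the step size satisfies $\eta\le\eta_0(R)$.*

*(b) $F(\theta_0)<\ell(0)$ and $\eta\le\eta_0(\theta_0)$.*

*(c) $(1+\eta)(1+\|\theta_0\|)^{64L}F(\theta_0)\le c_0$.*

*The positive thresholds $\eta_0$ and $c_0$ depend only on the indicated arguments, the margins, the loss and $a$.*

**Remark 4.** Case (b) uses the same loss threshold as the theory of gradient flow. Case (a) lets this threshold be crossed during training, provided that kinetic energy is counted. Case (c) allows any step size, and holds at every sufficiently large multiple of a separating parameter.

## 6. Concluding Remarks

Once a homogeneous network separates its data, Nesterov momentum gains a factor $t$ in the loss and keeps the KKT characterization of the limit. We do not show that training reaches separation from a random initialization, or that the normalized margin converges faster than under GD. As with gradient flow, a KKT point need not be a global maximizer of the margin. Stochastic gradients and non-homogeneous architectures are natural next cases.

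---

# Appendix

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the margins, the loss and $a$. They may change from line to line. Differential relations hold almost everywhere.

## A. Supporting Lemmas

### A.1 Useful Properties of the Network and the Loss

Each $D_i$ is semialgebraic, with closed graph and compact convex values. For $w\in D_i(\theta)$ and $\lambda>0$,
$$\begin{gathered}\|w\|\le C\|\theta\|^{L-1},\qquad\langle w,\theta\rangle=Lq_i(\theta),\qquad D_i(\lambda\theta)=\lambda^{L-1}D_i(\theta),\\ |q_i(\theta)-q_i(\theta')|\le C\max\{\|\theta\|,\|\theta'\|\}^{L-1}\|\theta-\theta'\|.\end{gathered}\tag{4}$$
For the last bound, split the segment $[\theta,\theta']$ into finitely many pieces, each contained in one cone.

Two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. So along a locally Lipschitz curve $X$, for almost every $s$, we have $(q_i\circ X)'(s)=(P_{ij}\circ X)'(s)$ whenever $X(s)\in\mathcal C_{ij}$. This gives the *exact chain rule*: $(q_i\circ X)'=\langle w,X'\rangle$ for all $w\in D_i(X)$ (cf. Davis et al., 2020).

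From $S/(1+S)\le\log(1+S)\le S$ we obtain, for both losses,
$$\ell(m)\le F\le ne^{-m},\qquad\phi_i\le e^{-q_i},\qquad\frac{F}{1+ne^{-m}}\le\sum_i\phi_i\le F.\tag{5}$$
Also $\ell(m)\ge e^{-m}/2$ for $m\ge0$. As functions of $q$, both $\log\Phi$ and $\log(-\partial_i\Phi)$ are $2$-Lipschitz in the maximum norm. We call this the *log-Lipschitz property*.

**Proof of Lemma 1.** By (4) and (5),
$$-\langle g,\theta\rangle=L\sum_i\phi_iq_i\ge\frac{LmF}{1+ne^{-m}},$$
which is the claim. ∎

Choose $m_0>0$ such that $nze^{-z}\le1$ for $z\ge m_0$. We use Lemma 1 in the forms
$$\sum_i\phi_iq_i\ge\frac{mF}{n+1}\quad(m\ge0),\qquad\qquad\sum_i\phi_iq_i\ge(m-1)F\quad(m\ge m_0).\tag{6}$$

### A.2 A Chain Rule for Curves of Bounded Acceleration

NAG evaluates gradients slightly off the curve that interpolates its iterates, possibly on the other side of a kink. The next lemma bounds the total error. Its last step is the integration by parts familiar from Landau-type inequalities.

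**Lemma 4.** *Let $B\ge1$ and $0<\delta\le1$, and let $J$ be an interval of length at most one. Let $X:J\to\mathbb R^d$ have a Lipschitz derivative, with $\|X\|,\|X'\|\le B$ and $\|X''\|\le B^{L+1}$. Let $w(s)\in D_i(y(s))$ be measurable, where $\|y(s)-X(s)\|\le\delta B$. Then*
$$\int_J\big|\langle w,X'\rangle-(q_i\circ X)'\big|\le CB^{3L/2}\sqrt\delta .$$

**Proof.** Put $\psi_{jk}=(P_{ij}-P_{ik})\circ X$. Then $|\psi_{jk}'|\le CB^L$ and $|\psi_{jk}''|\le CB^{2L}$.

Suppose that $y(s)\in\mathcal C_{ij}$ and $X(s)\in\mathcal C_{ik}$. At this $s$,
$$|\psi_{jk}|\le|P_{ij}(X)-P_{ij}(y)|+|q_i(y)-q_i(X)|\le\epsilon:=CB^L\delta .$$
For almost every such $s$ we also have
$$|\langle\nabla P_{ij}(y),X'\rangle-(q_i\circ X)'|\le CB^L\delta+|\psi_{jk}'|.$$
Since $w$ is a convex combination of these gradients, the integrand in the lemma is at most
$$CB^L\delta+\sum_{j,k}|\psi_{jk}'|\,\mathbf 1\{|\psi_{jk}|\le\epsilon\}.$$
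Let $\psi$ be one of the $\psi_{jk}$, and let $\tilde\psi$ be $\psi$ clipped to $[-\epsilon,\epsilon]$. Integration by parts gives
$$\int_J|\psi'|^2\,\mathbf 1\{|\psi|\le\epsilon\}=\int_J\tilde\psi'\psi'\le\epsilon\Big(2\sup_J|\psi'|+\int_J|\psi''|\Big)\le CB^{3L}\delta .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 NAG in Logarithmic Time

For $r\in[r_t,r_{t+1}]$, define
$$Y(r)=\bar\theta_t+(r-r_t)v_t+\tfrac12(r-r_t)^2(v_{t+1}-v_t).$$
This curve is $C^1$, with $Y(r_t)=\bar\theta_t$ and $Y'(r_t)=v_t$. By (2),
$$Y''=v_{t+1}-v_t=-\frac{a+1}{r_t}v_t-\eta g_t\qquad\text{on }(r_t,r_{t+1}).$$

Put $r=e^s$ and $X(s)=Y(e^s)$. The points $s=\log r_t$ are called *knots*. Given $s$, let $t$ be the index with $r_t\le r<r_{t+1}$, and let $w_i(s)\in D_i(\omega_t)$ be the vectors used in $g_t$. Define
$$\begin{gathered}u=X',\qquad\rho=\|X\|,\qquad p=\langle X,u\rangle,\qquad K=\tfrac12\|u\|^2,\qquad V=\eta r^2F(X),\\ H=V+K,\qquad E=\frac H{\eta r^2},\qquad c_i=\eta r^2\phi_i(X),\qquad W=\sum_ic_iq_i(X).\end{gathered}$$
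Then $E(\log r_t)=E_t$ and $\sum_ic_i\le V$. An interval is *controlled* if it starts at a knot and $\rho^2+H\le e^{2\kappa s}$ throughout it.

**Lemma 5.** *On a controlled interval $I$, we have $\|X-\omega_t\|+\|X-\theta_t\|\le Ce^{-s/2}$ and*
$$u'=-au+\sum_ic_iw_i+e_1,\tag{7}$$
$$p'=2K-ap+LW+e_2,\tag{8}$$
$$H'=2V-2aK+e_3.\tag{9}$$
*The total error $\xi=\|e_1\|+|e_2|+|e_3|$ satisfies*
$$\int_{I\cap[s,\infty)}e^{\sigma/8}\xi(\sigma)\,d\sigma\le Ce^{-s/8}\qquad(s\in I).\tag{10}$$

**Proof.** Let $B=r^\kappa$, so that $B^{2L+2}=r^{1/4}$. The knot $\log r_t$ lies in $I$, and $r\le2r_t$. Hence
$$\|\bar\theta_t\|\le B,\qquad\|v_t\|\le CB/r,\qquad\eta r^2F(\bar\theta_t)\le CB^2.$$
Since $\|\omega_t-\bar\theta_t\|\le\frac32\|v_t\|$, the margins at these two points differ by at most $CB^L/r\le C$. The log-Lipschitz property gives $F(\omega_t)\le CF(\bar\theta_t)$, so $\eta r^2\|g_t\|\le CB^{L+1}$. It follows that $\|v_{t+1}\|\le CB/r$, and therefore
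$$\|X-\omega_t\|+\|X-\theta_t\|\le CB/r .$$

Next, $u=rY'$ and $u'=u+r^2Y''$. Substituting the formulas for $Y'$ and $Y''$,
$$u'+au+\eta r^2g_t=-(a+1)\,r\,(r-r_t)\Big(\frac{a+2}{r_t}v_t+\eta g_t\Big)=O(B^{L+1}/r).$$
Moreover $\phi_i(\omega_t)/\phi_i(X)=1+O(B^L/r)$. This proves (7) with $\|e_1\|\le CB^{2L+1}/r$. In particular, $\|u'\|\le CB^{L+1}$.

By (4), $\langle X,w_i\rangle=Lq_i(X)+O(B^L/r)$. Since $p'=2K+\langle X,u'\rangle$, we obtain (8) with $|e_2|\le CB^{2L+2}/r$.

Finally, we have the exact identity
$$V'=2V-\sum_ic_i\,(q_i\circ X)'.\tag{11}$$
Adding $K'=\langle u,u'\rangle$ gives (9), with
$$e_3=\langle e_1,u\rangle+\sum_ic_i\big(\langle w_i,u\rangle-(q_i\circ X)'\big).$$
Apply Lemma 4 on $J=I\cap[s,s+1]$, with $\delta=e^{-s}$ and with $Ce^{\kappa s}$ in place of $B$. Using $c_i\le V$, we find
$$\int_J\xi\le Ce^{(2L+2)\kappa s}e^{-s/2}=Ce^{-s/4}.$$
Summing over consecutive unit intervals yields (10). ∎

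Equation (9) can also be written as
$$E'=\frac{-2(a+1)K+e_3}{\eta e^{2s}}.\tag{12}$$

### A.4 A Potential Under Radial Near-Convexity

Let $\Lambda_0=\max\{8/a,\,a,\,1,\,m_0\}$.

**Lemma 6.** *On a subinterval of a controlled interval, let $\Lambda(s)$ be a $C^1$ function with $\Lambda\ge\Lambda_0$, $0\le\Lambda'\le2$ and $m(X)\ge\Lambda+2$. Put*
$$N=\rho^2+\frac La\Lambda H-\frac2ap,\qquad b=L\Big(\Lambda-\frac1a\Big).$$
*Then $\frac12(\rho^2+H)\le N\le2\rho^2+C\Lambda H$, and*
$$N'\le\Big(\frac4{L\Lambda}+\frac C{\Lambda^2}\Big)N-b\,\Big\|u-\frac{2X}b\Big\|^2+C\Lambda\xi.\tag{13}$$

**Proof.** Young's inequality gives $\frac2a|p|\le\frac{L\Lambda}{2a}K+\frac4{aL\Lambda}\rho^2$. This yields the upper bound on $N$, and also
$$N\ge\Big(1-\frac4{aL\Lambda}\Big)\rho^2+\frac{L\Lambda}{2a}H\ge\tfrac12(\rho^2+H).\tag{14}$$
By (8), (9) and $\Lambda'\le2$,
$$N'\le4p+\frac{2L}a\big((\Lambda+1)V-W\big)-\Big(2L\Lambda-\frac{2L}a+\frac4a\Big)K+C\Lambda\xi .$$
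Radial near-convexity, in the form (6), gives $W\ge(\Lambda+1)V$. Hence
$$N'\le4p-b\|u\|^2+C\Lambda\xi=\frac{4\rho^2}b-b\,\Big\|u-\frac{2X}b\Big\|^2+C\Lambda\xi .$$
By (14), $\rho^2\le(1+C/\Lambda)N$, which proves (13). ∎

## B. Entering and Remaining in the Regime

### B.1 Proof of Lemma 2

Choose a constant $\Lambda_*\ge\Lambda_0$ for which the coefficient of $N$ in (13) is at most $\kappa$. Put $\varepsilon_*=\ell(\Lambda_*+2)/2$.

Let $s_0=\log r_{t_0}$, and let $I$ be the maximal controlled interval starting at $s_0$. On $I$ we have $\eta e^{2s}\ge1$. So (10) and (12) give
$$E\le\varepsilon_*+Ce^{-s_0/8}\le2\varepsilon_*,$$
provided that $T_*$ is large. By (5), $m(X)\ge\Lambda_*+2$ on $I$.

Lemma 6 with $\Lambda\equiv\Lambda_*$ now gives $N'\le\kappa N+C\xi$, and (3) gives $N(s_0)\le Ce^{\kappa s_0}$. By Grönwall's inequality and (10),
$$\rho^2+H\le2N\le Ce^{\kappa s}\qquad\text{on }I.$$
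For large $T_*$, the right side is at most $\frac12e^{2\kappa s}$. By continuity, $I$ has no finite right endpoint. Thus $[s_0,\infty)$ is controlled, and on it $E\le2\varepsilon_*$ and $m(X)\ge\Lambda_*+2$. ∎

### B.2 Proof of Lemma 3

In this proof, constants may depend on $\eta$ and on the run. There are $\gamma>0$ and $t_1\ge2$ such that $m(\omega_t)\ge\gamma(1+\|\omega_t\|^L)$ for $t\ge t_1$.

Let $\Delta_t=\|\theta_t\|^2-\|\theta_{t-1}\|^2$. Expanding the squares in (2),
$$\|\omega_t\|^2=\|\theta_t\|^2+\beta_t\Delta_t+\beta_t(1+\beta_t)\|v_t\|^2,\qquad\|\theta_{t+1}\|^2\ge\|\omega_t\|^2-2\eta\langle g_t,\omega_t\rangle .$$
Together with (6), this gives
$$\Delta_{t+1}\ge\beta_t\Delta_t+c\big(\|v_t\|^2+F(\omega_t)\big)\qquad(t\ge t_1).\tag{15}$$

*Step 1: the norm eventually increases.* Suppose that $\Delta_t<0$ for all $t\ge t_1$. Then $\theta_t$ and $\omega_t$ are bounded, so $F(\omega_t)\ge c$. Now (15) gives $\Delta_{t+1}\ge\Delta_t+c$, a contradiction. Hence $\Delta_t\ge0$ for some $t\ge t_1$, and by (15) all later $\Delta_t$ are positive. From then on, $\|\theta_t\|\le\|\omega_t\|\le\|\theta_{t+1}\|$.

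*Step 2: $\|\theta_T\|\le\log^2T$ for infinitely many $T$.* Otherwise $\|\omega_t\|\ge\log^2t$ for all large $t$. Then
$$\|g_t\|\le C\|\omega_t\|^{L-1}e^{-\gamma\|\omega_t\|^L}$$
decays faster than every power of $t$. We have $v_{t+1}=\beta_tv_t-\eta g_t$ and $\prod_{j=2}^t\beta_j=\Theta(t^{-a-1})$, so $\|v_t\|=O(t^{-a-1})$. Since $a>0$, the iterates are bounded, a contradiction.

*Step 3: some iterate has small energy.* Take a large $T$ from Step 2. The numbers $\Delta_t$ with $T/4\le t\le T$ are positive and sum to at most $\log^4T$. So some $T'\in[T/2,T]$ has $\Delta_{T'}\le C\log^4T/T$. Summing (15) and using $1-\beta_t\le C/T$,
$$c\sum_{T/4\le t<T'}\big(\|v_t\|^2+F(\omega_t)\big)\le\Delta_{T'}+\frac CT\sum_{T/4\le t<T'}\Delta_t\le\frac{C\log^4T}T .$$
Hence some $t\in[T/4,T)$ satisfies $\|v_t\|^2+F(\omega_t)\le C\log^4T/T^2$.

At this $t$, both $\|\bar\theta_t\|$ and $\|\omega_t\|$ are at most $\log^2T$. By (4), their margins differ by $o(1)$, so $F(\bar\theta_t)\le CF(\omega_t)$. Thus $E_t\le C\log^4T/T^2$, and (3) holds when $T$ is large. ∎

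### B.3 Proof of Theorem 3

Appendices C and D derive the conclusions of Theorems 1 and 2 from the existence of an entry time alone. By Remark 1, it therefore suffices to find an entry time in each case.

**Case (a).** Let $s_0=\log r_{t_0}$ and $\tau=\sqrt\eta\,e^s$, so that $\tau\ge R^{-1/2}$ for $s\ge s_0$. Let $S\ge\log R$ be a number, chosen below, that depends only on $R$. Let $I$ be the maximal initial subinterval of $[s_0,s_0+S+1]$ on which $E\le\ell(0)-1/(2R)$.

On $I$ we have $E\le1$, and so
$$H\le\tau^2,\qquad\rho\le R+\sqrt2\,\tau\le C_R\tau,\qquad m(X)\ge c_R>0.$$
Here $C_R$ and $c_R$ do not depend on $S$ or $\eta$.

Since $\tau\le\sqrt R\,e^{S+1}$, the quantity $\rho^2+H$ is bounded on $I$ independently of $\eta$, whereas $e^{s_0}\ge(R\eta)^{-1/2}$. For small $\eta$ we therefore have $\rho^2+H\le e^{\kappa s_0}$ on $I$. So $I$ is controlled, and $\int_I\xi=o(1)$ as $\eta\to0$, uniformly over the runs in question.

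By (12), $E$ increases by at most $o(1)$ between any two times in $I$. Hence $I=[s_0,s_0+S+1]$ for small $\eta$. Equation (12) also gives $\int_IK/\tau^2\le1$.

We have $|p|/\tau^2\le C_R(K/\tau^2)^{1/2}\le C_R$. By (6) and (8),
$$\Big(\frac p{\tau^2}\Big)'=\frac{2K-(a+2)p+LW+e_2}{\tau^2}\ge c_RF(X)-C_R\Big(\frac K{\tau^2}\Big)^{1/2}-R\xi .$$
Integrate, apply Cauchy–Schwarz, and use $E=F(X)+K/\tau^2$. This gives
$$\int_{s_0}^{s_0+S}E\le C_R(1+\sqrt S).$$
Choose $S$ so that the right side is at most $S\varepsilon_*/2$. Then $E\le\varepsilon_*/2$ at some time in $[s_0,s_0+S]$, and so $E\le\varepsilon_*$ on $[s_0+S,s_0+S+1]$ for small $\eta$. This last interval contains a knot, at which $\tau^2\ge e^{2S}/R\ge1$. For small $\eta$, all four conditions in (3) hold there.

**An estimate for the first iterations.** Put $\varrho=1+\|\theta_0\|$, $F_0=F(\theta_0)$ and $z_t=\eta r_t^2\varrho^{2L-2}F_0$. Consider the ball of radius $\varrho^{1-L}$ about $\theta_0$. On it, $F\le CF_0$ by (4) and the log-Lipschitz property. So both the gradients and the Lipschitz constant of $F$ on the ball are at most $G=C\varrho^{L-1}F_0$.

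If $\omega_0,\dots,\omega_{j-1}$ lie in the ball, then
$$\|v_j\|\le j\eta G,\qquad\|\theta_j-\theta_0\|\le j^2\eta G,\qquad\|\omega_j-\theta_0\|\le2j^2\eta G.$$
If $z_t\le c$, induction keeps all iterates up to time $t$ in the ball. Then $E_t\le F_0+\frac32t^2\eta G^2$. Thus
$$z_t\le c\quad\Longrightarrow\quad\|\bar\theta_t\|\le\varrho\ \text{ and }\ E_t\le(1+Cz_t)F_0.\tag{16}$$

**Case (b).** By (16), there is $h=h(\theta_0)>0$ such that $\eta r_t^2\le h$ implies $\|\bar\theta_t\|\le\varrho$ and $E_t\le(F_0+\ell(0))/2$. For small $\eta$, some $t\ge1$ has $\eta r_t^2\in[h/2,h]$. Case (a) applies with an $R$ that depends only on $\theta_0$.

**Case (c).** Take the least $t\ge1$ with $r_t\ge\max\{T_*,\eta^{-1/2},(2\varrho^2)^{1/\kappa}\}$. Then $\eta r_t^2\le C(1+\eta)\varrho^{4/\kappa}$. Since $4/\kappa+2L-2\le64L$, we get $z_t\le Cc_0$. For small $c_0$, (16) gives $E_t\le2F_0\le\varepsilon_*$ and
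$$\|\bar\theta_t\|^2+\eta r_t^2E_t\le\varrho^2+2z_t\le2\varrho^2\le r_t^\kappa .$$
So $t$ is an entry time. ∎

## C. Convergence Rate of NAG

In Appendices C and D we assume only that an entry time exists. Constants may now depend on $\eta$ and on the run, and $s$ is always large.

By Appendix B.1, a half-line is controlled and $m(X)>0$ on it. So (10) gives $\int_s^\infty\sigma^2\xi\le Ce^{-s/8}$, and (5) gives
$$m(X)=2s-\log V+O(1).\tag{17}$$

### C.1 Growth of the Norm

Define
$$Z(s)=\frac{X(s)}{(2s)^{1/L}},\qquad A(s)=\int_s^\infty\sigma\|Z'(\sigma)\|^2\,d\sigma .$$

**Lemma 7.** *There is $C_1>0$ such that $\Lambda=2s-C_1\log s$ satisfies the hypotheses of Lemma 6 for large $s$. For this choice, $\Psi=N/(2s)^{2/L}$ has a finite limit $\nu$, the curve $Z$ is bounded, and*
$$A(s)\le2(\Psi(s)-\nu)+C\,\frac{\log s}s.\tag{18}$$

**Proof.** Since $V\le e^{2\kappa s}$, (17) allows the choice $\Lambda=s$ in Lemma 6. Then $N'\le(C/s)N+Cs\xi$, so $V\le2N\le s^{C}$. Applying (17) again gives $m(X)\ge2s-C\log s$, which proves the first claim.

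For $\Lambda=2s-C_1\log s$, the coefficient of $N$ in (13) is $\frac2{Ls}+O(\log s/s^2)$. Hence
$$\Psi'\le C\,\frac{\log s}{s^2}\,\Psi-\frac{b\,\|u-2X/b\|^2}{(2s)^{2/L}}+Cs\xi .$$
By Grönwall's inequality, $\Psi$ is bounded, and so is $\|Z\|^2\le2\Psi$. Since $\Psi\ge0$ and $\Psi'$ is bounded above by an integrable function, $\Psi$ converges.

Finally, $Z'=(u-X/(Ls))/(2s)^{1/L}$. We have $b\ge s$ and $|2/b-1/(Ls)|\le C\log s/s^2$. Therefore
$$s\|Z'\|^2\le\frac{2b\,\|u-2X/b\|^2}{(2s)^{2/L}}+C\,\frac{\log^2s}{s^3}\le-2\Psi'+C\,\frac{\log s}{s^2}+Cs\xi .$$
Integration gives (18). ∎

### C.2 Proof of Theorem 2

Let $\lambda=s^{1-1/L}$, and put
$$U=\lambda u,\qquad\hat V=\lambda^2V,\qquad\hat H=\lambda^2H=\hat V+\tfrac12\|U\|^2,\qquad\hat p=\lambda^2p/s .$$
By Lemma 7, $\rho\le Cs^{1/L}$. So $|\hat p|\le C\|U\|$, and both $\rho^{L-1}$ and $\|w_i\|$ are at most $C\lambda$.

*Upper bound.* Lemma 7 and (6) give $W\ge\frac32sV$. By (8) and (9),
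$$\hat p'\ge\tfrac32\hat V-C\|U\|-s\xi,\qquad\hat H'\le2\hat V-a\|U\|^2+\frac2s\hat H+s^2\xi .$$
The function $Q=\hat H-2\hat p$ satisfies $\frac12\hat H-C\le Q\le2\hat H+C$. Therefore
$$Q'\le-\hat V-a\|U\|^2+\frac2s\hat H+C\|U\|+3s^2\xi\le-cQ+C+3s^2\xi .$$
So $Q$ is bounded above, and $\hat H\le C$.

*Lower bound.* By (4), $|(q_i\circ X)'|\le C_2\|U\|$ for some constant $C_2$. Equations (11) and (7) give
$$(\log\hat V)'\ge2-C_2\|U\|,\qquad\|U\|'\le-\frac a2\|U\|+C\hat V+s\xi .$$
Define
$$\Gamma=\log\hat V-\frac{2C_2}a\Big(\|U\|+\int_s^\infty\sigma\xi\,d\sigma\Big).$$
Since $U$ is bounded, $e^\Gamma\le\hat V\le Ce^\Gamma$. The two differential inequalities yield
$$\Gamma'\ge2-C\hat V\ge2-Ce^\Gamma.$$
So $\Gamma$ is bounded below, and $\hat V\ge c$.

We have shown that $\eta e^{2s}F(X(s))=\Theta(s^{2/L-2})$. Take $s=\log r_t$. By Lemma 5 and (4), the margins at $\theta_t$ and $X(s)$ differ by $o(1)$. Hence $F(\theta_t)/F(X(s))\to1$, which proves the theorem. ∎

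We record three consequences. The bound $\hat H\le C$ gives $\|Z'\|\le C/s$ and $\Psi=\|Z\|^2+O(1/s)$, so $\|Z\|^2\to\nu$. Together with (17) and (18),
$$\|Z'\|\le\frac Cs,\qquad m(Z)=1+O\Big(\frac{\log s}s\Big),\qquad A(s)\le2\,\big|\|Z(s)\|^2-\nu\big|+C\,\frac{\log s}s.\tag{19}$$

## D. Asymptotic Convergence

We show that $Z$ has finite length by the Łojasiewicz method (Kurdyka, 1998; Bolte et al., 2007), which Ji and Telgarsky (2020) applied to gradient flow. We need a version that tolerates errors; see Bolte et al. (2024) for related uses of semialgebraicity.

We use the following standard facts (Bochnak et al., 1998).

- Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on $(0,\delta_0)$ has a convergent Puiseux expansion near $0$.

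### D.1 Supporting Lemmas for Asymptotic Convergence

Fix a large constant $M$. For $\epsilon\in[0,1]$, define
$$D_i^\epsilon(z)=\operatorname{conv}\bigcup_{\|y-z\|\le\epsilon}D_i(y),\qquad\Sigma_\epsilon=\{z:\|z\|\le M,\ |m(z)-1|\le\epsilon\},$$
$$\operatorname{res}_\epsilon(z)=\min\Big\{\Big\|z-\sum_{i:\,q_i(z)\le1+\epsilon}\mu_iw_i\Big\|:\ 0\le\mu_i\le M,\ w_i\in D_i^\epsilon(z)\Big\}.$$
The residual is semialgebraic in $(\epsilon,z)$. A point of $\Sigma_0$ with $\operatorname{res}_0=0$ is a KKT point of (1).

The $D_i$ are upper semicontinuous with compact convex values, and the multipliers are bounded. Passing to subsequences therefore shows that
$$\epsilon_j\to0,\quad z_j\to z\quad\Longrightarrow\quad\operatorname{res}_0(z)\le\liminf_j\operatorname{res}_{\epsilon_j}(z_j).\tag{20}$$

**Lemma 8.** *There are $\vartheta\in(\frac12,1)$ and $\delta_0,c,C>0$ with the following property. If $z\in\Sigma_\epsilon$ and $\delta=\big|\|z\|^2-\nu\big|<\delta_0$, then*
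$$\delta\le C\operatorname{res}_\epsilon(z)^{1/\vartheta}+\epsilon^{c}.$$

**Proof.** First let $\epsilon=0$. Fix a sign, and consider the compact sets $\{z\in\Sigma_0:\|z\|^2=\nu\pm\delta\}$. They are either empty for all small $\delta>0$ or nonempty for all small $\delta>0$.

In the second case, $\operatorname{res}_0$ attains its minimum on each of them, by (20). Select minimizers $z(\delta)$ semialgebraically. This curve is bounded, so its Puiseux expansion gives $\|z'(\delta)\|\le C\delta^{-\vartheta}$ for some $\vartheta\in(\frac12,1)$.

Along the curve, $q_i(z(\cdot))\ge1$. So $q_i\circ z$ has a minimum wherever it equals $1$. By the exact chain rule, for almost every $\delta$ we have $\langle w,z'\rangle=0$ for all $i$ with $q_i(z)=1$ and all $w\in D_i(z)$. Pairing the vector that attains the residual with $z'$ gives
$$\operatorname{res}_0(z)\,\|z'\|\ge|\langle z,z'\rangle|=\tfrac12 .$$
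The set of $\delta$ where this inequality fails is semialgebraic and null, hence finite. Taking both signs into account, there is $c_1>0$ such that, for all small $\delta>0$,
$$z\in\Sigma_0,\quad\big|\|z\|^2-\nu\big|=\delta\quad\Longrightarrow\quad\operatorname{res}_0(z)\ge2c_1\delta^\vartheta.\tag{21}$$

Now let $\bar\epsilon(\delta)$ be the infimum of those $\epsilon\in[0,1]$ for which some $z\in\Sigma_\epsilon$ has $|\|z\|^2-\nu|=\delta$ and $\operatorname{res}_\epsilon(z)\le c_1\delta^\vartheta$. Put $\bar\epsilon(\delta)=1$ if there is no such $\epsilon$.

By compactness, (20) and (21), $\bar\epsilon(\delta)>0$ for small $\delta>0$. As $\bar\epsilon$ is semialgebraic, there is $k>0$ with $\bar\epsilon(\delta)\ge\delta^k$ for small $\delta$. So every $z$ as in the lemma satisfies $\operatorname{res}_\epsilon(z)>c_1\delta^\vartheta$ or $\epsilon\ge\delta^k$. Either alternative gives the claim. ∎

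The next lemma removes the inertial term by averaging. Write $\langle f\rangle_s$ for the average of $f$ over $J_s=[s,s+\sqrt s]$.

**Lemma 9.** *If $M$ and $C_3$ are large and $\epsilon(s)=C_3s^{-1/2}$, then for large $s$ we have $Z(s)\in\Sigma_{\epsilon(s)}$ and*
$$\operatorname{res}_{\epsilon(s)}(Z(s))\le L\,\big\|\langle\sigma Z'(\sigma)\rangle_s\big\|+Cs^{-1/2}.$$

**Proof.** The first claim follows from Lemma 7 and (19). By (19), we also have $Z(\sigma)=Z(s)+O(s^{-1/2})$ on $J_s$.

Put $\chi=Ls/(a(2s)^{1/L})$. Then $\chi=O(\lambda)$, so $\chi u$ is bounded on $J_s$. Hence, for $\sigma\in J_s$,
$$L\sigma Z'(\sigma)=\frac{L\sigma\,u(\sigma)}{(2\sigma)^{1/L}}-Z(\sigma)=a\chi u(\sigma)-Z(s)+O(s^{-1/2}).$$
Substitute $au=\sum_ic_iw_i-u'+e_1$ from (7), and average. The term $\chi\langle u'\rangle_s$ is $O(s^{-1/2})$ because $\chi u$ is bounded. The term $\chi\langle e_1\rangle_s$ is exponentially small. Thus
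$$Z(s)-\sum_i\langle\chi c_iw_i\rangle_s=-L\langle\sigma Z'\rangle_s+O(s^{-1/2}).\tag{22}$$

By homogeneity, $w_i(\sigma)=(2s)^{1-1/L}\tilde w_i(\sigma)$, where $\tilde w_i(\sigma)\in D_i(\omega_t/(2s)^{1/L})$ and $t$ is the index belonging to $\sigma$. By Lemma 5, the point $\omega_t/(2s)^{1/L}$ is within $O(s^{-1/2})$ of $Z(s)$. For large $C_3$, every $\tilde w_i(\sigma)$ therefore lies in the compact convex set $D_i^{\epsilon(s)}(Z(s))$. Consequently $\langle\chi c_iw_i\rangle_s=\mu_i\bar w_i$, where $\bar w_i$ lies in that set and
$$0\le\mu_i=\chi(2s)^{1-1/L}\langle c_i\rangle_s\le C\sup_{J_s}\hat V\le M .$$

It remains to discard the indices with $q_i(Z(s))>1+\epsilon(s)$. For such an index and large $C_3$, we have $q_i(Z(\sigma))\ge1+s^{-1/2}$ on $J_s$. So $q_i(X(\sigma))\ge2\sigma+2\sqrt s$, and (5) gives $c_i\le\eta e^{-2\sqrt s}$. These indices contribute $O(s^{-1/2})$ to (22), which proves the lemma. ∎

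### D.2 Putting Everything Together: Proof of Theorem 1

Let $A_j=A(2^j)$ and $d_j=A_j-A_{j+1}$, with $j$ large. The interval $[2^j,2^{j+1}]$ contains at least $c2^{j/2}$ windows $J_s$ with disjoint interiors. On one of them, say $J_{s_j}$,
$$\int_{J_{s_j}}\sigma\|Z'\|^2\le C2^{-j/2}d_j .$$
By Cauchy–Schwarz, $\|\langle\sigma Z'\rangle_{s_j}\|^2\le Cd_j$. So Lemma 9 gives
$$\operatorname{res}_{\epsilon(s_j)}(Z(s_j))\le C\big(\sqrt{d_j}+2^{-j/2}\big).\tag{23}$$

We have $A_{j+1}\le A(s_j)$ and $\|Z(s_j)\|^2\to\nu$. Combining (19), Lemma 8 and (23), there is $c_2>0$ such that
$$A_{j+1}^{2\vartheta}\le C\big(d_j+e^{-c_2j}\big).$$
Put $\tilde A_j=A_j+e^{-c_2j}$ and $\alpha=2\vartheta-1\in(0,1)$. The sequence $\tilde A_j$ is positive and decreasing, and
$$\tilde A_{j+1}^{1+\alpha}\le C(\tilde A_j-\tilde A_{j+1}).$$

We solve this recursion as in Attouch and Bolte (2009). If $\tilde A_j\le2\tilde A_{j+1}$, then
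$$\tilde A_{j+1}^{-\alpha}-\tilde A_j^{-\alpha}\ge\alpha\tilde A_j^{-1-\alpha}(\tilde A_j-\tilde A_{j+1})\ge c.$$
Otherwise the same difference is at least $(2^\alpha-1)\tilde A_j^{-\alpha}\ge c$. Hence $A_j\le Cj^{-1/\alpha}$.

Let $\zeta=(1/\alpha-1)/2>0$. By Cauchy–Schwarz,
$$\int_{2^j}^{2^{2j}}\|Z'\|\le A_j^{1/2}\Big(\int_{2^j}^{2^{2j}}\frac{d\sigma}\sigma\Big)^{1/2}\le Cj^{-\zeta}.$$
Summing this bound over $j,2j,4j,\dots$ shows that $Z$ has finite length. It therefore has a limit $\theta^*$, and
$$\|Z(s)-\theta^*\|\le C(\log s)^{-\zeta}.$$

By (19), $m(\theta^*)=1$. Since $d_j\to0$, (20) and (23) give $\operatorname{res}_0(\theta^*)=0$. So $\theta^*$ is a KKT point of (1).

Finally, take $s=\log r_t=\log t+O(1/t)$. Lemma 5 gives $\|\theta_t-X(s)\|\le Ct^{-1/2}$, and hence
$$\Big\|\frac{\theta_t}{(2\log t)^{1/L}}-\theta^*\Big\|=O\big((\log\log t)^{-\zeta}\big).\qquad∎$$
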